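\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
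\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\sM}{\mathsf M}
\newcommand{\sT}{\mathsf T}
\newcommand{\sW}{\mathsf W}
\newcommand{\sh}{\mathsf h}
\newcommand{\qf}{\mathsf q}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[A Parabolic Continuum Limit]
{A Parabolic Continuum Limit for a Two-Speed Stochastic Klein--Gordon System in Four Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 35L71, 35R60, 60F17, 81T08}
\keywords{Stochastic wave systems; variance blowup; Volterra diagonals; stochastic quantization; Anderson Hamiltonian}

\begin{document}

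\begin{abstract}
We remove the Galerkin cutoff $\Lambda$, at fixed coupling $\lambda\ne0$, from a damped Klein--Gordon system on $\T^4$ with interaction $\lambda u\phi^2/2$, local counterterms and space-time white noise. The fields $u$ and $\phi$ have speeds $c\ne1$ and $1$. In this dimension the variance of the Wick square of $\phi$ diverges, and so does the nonlocal Volterra diagonal of a mixed operator. We keep both divergences and show that together they change the type of the equation. Suppose that the initial law of $u$ has bounded density with respect to an explicit Gaussian measure, that the Schr\"odinger operator with potential $\lambda u$ is initially bounded below by a positive constant, and that the other variables start in conditional Gibbs equilibrium. Then, on the time scale $\log\Lambda$, the field $u$ converges in law to the unique maximal solution of the third-order parabolic equation
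\[
 \partial_sU=-\sM\Bigl((1-c^2\Delta)U+\tfrac\lambda2
 \bigl[(1-\Delta+\lambda U)^{-1}(x,x)\bigr]_{\rm ren}\Bigr)+\sqrt{2\sM}\,\xi,
 \qquad \sM=\nu+\sqrt{\nu^2-\Delta}.
\]
Convergence holds up to the positive lifetime of $U$. Here $\nu$ is the limit of the damping coefficients $\nu_\Lambda\ge(\log\Lambda)^{-1/4}$. The value $\nu=0$ is allowed, so dissipation and noise persist when the external damping and forcing vanish in the limit.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Nonlinear wave equations with white noise forcing or Gibbs data are usually solved by first constructing a list of random distributions and random operators. This method reaches quadratic and cubic models in three dimensions \cite{GKO,OOT,BDNY}, as well as quadratic systems with two speeds \cite{ZhaoColor,ZhaoWKG}. Zhao \cite{Zhao} studies the mixed operators $I_i(w<\Psi_j)\circ\Psi_k$ which occur in it. Each is the sum of a centered second chaos, controlled by random tensor estimates \cite{DNY}, and a deterministic Volterra multiplier, called the diagonal. The theorem of \cite{Zhao} requires the divergent part of the diagonal to be subtracted. No subtraction is needed for a distinct-speed contraction in dimension $d<4$. In general, however, the subtracted term is nonlocal in space and time.

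We ask what a divergent diagonal does when it is left in the equation. We consider the system
\begin{equation}\label{eq:system}
\begin{aligned}
 (\partial_t^2+\nu_\Lambda\partial_t+1-c^2\Delta)u
 &=-\tfrac\lambda2\phi^2-a_\Lambda u+b_\Lambda+\sqrt{2\nu_\Lambda}\,P_{2\Lambda}\xi_1,\\
 (\partial_t^2+\nu_\Lambda\partial_t+1-\Delta)\phi
 &=-\lambda P_\Lambda(u\phi)-m_\Lambda\phi+\sqrt{2\nu_\Lambda}\,P_\Lambda\xi_2
\end{aligned}
\end{equation}
on $\T^4$. Here $\xi_1,\xi_2$ are independent space-time white noises, and $\lambda\neq0$ and $0<c\ne1$ are fixed. The constants $a_\Lambda,b_\Lambda,m_\Lambda$ are those which renormalize the Gibbs weight. In particular $a_\Lambda\sim\pi^2\lambda^2\log\Lambda$.

A formal calculation at fixed damping $\nu$ shows the difficulty. Let $C_n(t)$ be the stationary covariance of the $n$th mode of the linear equation for $\phi$, and set
\[
 \mathsf k_\Lambda(t,q)=\frac{\lambda^2}2\sum_{|n|,|n+q|\le\Lambda}C_n(t)C_{n+q}(t).
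\]
This kernel is the covariance of the force $\frac\lambda2\wick{\phi^2}$. It also determines the diagonal of the mixed operator whose three labels all belong to $\phi$. After an integration by parts, that diagonal contributes
\[
 \mathsf k_\Lambda(0,q)\wh u(t,q)-\int^t\mathsf k_\Lambda(t-t',q)\,\partial_t\wh u(t',q)\dd t'
\]
to the first equation. The divergence of the first term is cancelled by $a_\Lambda$. The memory term remains, and
\begin{equation}\label{eq:intro-friction}
 \int_0^\infty\mathsf k_\Lambda(t,q)\dd t\sim\frac{a_\Lambda}{\sM_\nu(q)},
 \qquad \sM_\nu(q):=\nu+\sqrt{\nu^2+|q|^2}.
\end{equation}
Thus $u$ is subject to a force of infinite variance and to an infinite nonlocal friction.

We prove that these two effects balance on the time scale $a_\Lambda$. For the prepared initial data of Assumption~\ref{ass:data}, the process $u(a_\Lambda s)$ converges in law to the solution of
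\begin{equation}\label{eq:intro-limit}
 \partial_sU=-\sM_\nu\nabla V(U)+\sqrt{2\sM_\nu}\,\xi,
\end{equation}
up to the lifetime of that solution. The potential $V$ is the renormalized version of
\[
 \tfrac12\la U,(1-c^2\Delta)U\ra+\tfrac12\log\det(1-\Delta+\lambda U).
\]
The field $\phi$ is averaged out: its time-averaged two-point function is the Green function of $1-\Delta+\lambda U$. The damping may tend to zero, provided $\nu_\Lambda\ge(\log\Lambda)^{-1/4}$. The mobility in \eqref{eq:intro-limit} is then $|\nabla|$, and both the dissipation and the noise are produced by the high frequencies of $\phi$.

Variance blowup for quadratic wave equations is studied in \cite{OO}. Following Hairer's treatment of the KPZ equation \cite{Hairer}, Li, Li, Liu, Oh and Tzvetkov \cite{LLLOT} pass beyond it on $\T^2$ by multiplying the data or the coupling by a vanishing constant. Their limit is a wave equation with a new Gaussian force. Here the coupling and the temperature are fixed, and the limit is not a wave equation. Smoluchowski--Kramers theorems \cite{CF,Zine,CLL} do give parabolic limits, but they start from an equation with a small mass parameter. There is no such parameter in \eqref{eq:system}. We know of no earlier continuum limit, at fixed coupling, for a nonlinear wave system with white noise in four dimensions.

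The mechanism was anticipated in physics. Friction generated by a bath of oscillators goes back to \cite{FKM}. Overdamped dynamics caused by high frequencies is predicted for hot gauge fields in \cite{ASY,Bodeker}. L\"uscher and Schaefer found the divergence \eqref{eq:intro-friction} in one-loop perturbation theory for the $\phi^4_4$ model \cite[(3.18)]{LS}. They concluded that second-order Langevin dynamics is not renormalizable by local counterterms, and suggested that it may belong to the universality class of the first-order Langevin equation. Our theorem is a nonperturbative result of this kind for \eqref{eq:system}, with a nonlocal mobility. It says nothing about $\phi^4_4$ itself.

The proof uses perturbed test functions \cite{PSV} and forward--backward martingales \cite{KLO}. As in \cite{GP}, we write the generator with creation and annihilation operators. The main new step is to change variables by the square root of the random Schr\"odinger operator. In the new variables the interaction is bounded by a power of $\log\Lambda$ on polynomials of bounded degree. Any gain of a power of the frequency is therefore decisive above frequency $(\log\Lambda)^C$, and the difference of the speeds supplies such a gain. The lower frequencies contribute only powers of $\log\log\Lambda$. We also construct the Schr\"odinger operator and its determinant. The renormalization resembles that of the two-dimensional Anderson Hamiltonian \cite{AC,BDM}.

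The definitions and the theorem are in Section~\ref{sec:setting}. The proof occupies Section~\ref{sec:proof}, apart from a lattice estimate which is proved in Section~\ref{sec:count}.

\section{Setting and main theorem}\label{sec:setting}

\subsection{Notation and counterterms}
The torus $\T^4=(\R/2\pi\Z)^4$ carries normalized Lebesgue measure. We write $e_n(x)=e^{\ii n\cdot x}$ and use the bilinear pairing $\la f,g\ra=\int fg$. The corresponding transpose is $X^{\top}$. The scales $J,L,N,\Lambda$ are dyadic. Let $P_L$ be the projection onto $|n|\le L$, and let $E_L$ be its range in real $L^2$. Set
\[
 \omega=(1-\Delta)^{1/2},\qquad \omega_n=(1+|n|^2)^{1/2},\qquad
 G=\omega^{-2},\qquad G_L=P_LG.
\]
Functions also denote multiplication operators. Operators on $E_L$ are inverted on $E_L$, complexified, and extended by zero. We write $\|X\|$ for the operator norm, $\|X\|_{(r)}$ for the Schatten (quasi)norm, and $\|X\|_{2\to\infty}$ for the norm from $L^2$ to $L^\infty$. The function $\diag X$ is the kernel of $X$ on the diagonal. Thus $\tr(hX)=\la h,\diag X\ra$ and $\|\diag X\|_{L^1}\le\|X\|_{(1)}$.

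Define
\[
 \kappa_L=\sum_nG_L(n)^2=2\pi^2\log L+O(1),\qquad
 d_L=c^{-2}\sum_{n,n'}G_L(n)^2G_L(n')G(n-n'),
\]
and
\begin{equation}\label{eq:counterterms}
 a_L=\frac{\lambda^2}2\kappa_L,\qquad m_L=\frac{\lambda^2}{c^2}\kappa_L,\qquad
 b_L=\frac\lambda2\bigl(\tr G_L-m_L\kappa_L+\lambda^2d_L\bigr).
\end{equation}
The Schr\"odinger operator at scale $L$ is
\[
 K_L(u)=P_L(\omega^2+\lambda u+m_L)P_L .
\]
With $p=\partial_tu$ and $\psi=\partial_t\phi$, the system \eqref{eq:system} is the kinetic Langevin equation for $u,p\in E_{2\Lambda}$ and $\phi,\psi\in E_\Lambda$ with energy
\[
 H=\tfrac12\|p\|_{L^2}^2+\tfrac12\|\psi\|_{L^2}^2
 +\tfrac12\la u,(1-c^2\Delta+a_\Lambda)u\ra-b_\Lambda\textstyle\int u
 +\tfrac12\la\phi,K_\Lambda(u)\phi\ra .
\]

\subsection{The effective potential}
For $L\le\infty$, let $A_L$ be the Fourier multiplier with symbol
\[
 A_L(k)=1+c^2|k|^2+\frac{\lambda^2}4\sum_n\bigl(G_L(n)-G_L(n+k)\bigr)^2.
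\]
Splitting the sum at $|n|=2|k|$ gives, uniformly in $L$,
\begin{equation}\label{eq:A}
 0\le A_L(k)-1-c^2|k|^2\lesssim\log(2+|k|),\qquad A_L(k)\to A_\infty(k).
\end{equation}
Let $\mu_\Lambda$ be the centered Gaussian measure with covariance $P_{2\Lambda}A_\Lambda^{-1}$, for $\Lambda\le\infty$.

Where $K_\Lambda(u)>0$, integrating $e^{-H}$ in $(p,\phi,\psi)$ gives a constant multiple of $e^{-V_\Lambda(u)}$. Here
\begin{equation}\label{eq:V}
\begin{aligned}
 V_L(u)&=\tfrac12\la u,A_Lu\ra+\cV_L^0(u),\\
 \cV_L^y(u)&=\tfrac12\log|\det(K_L(u)+\ii y)|+\tfrac{\lambda^2}4\tr\bigl((G_Lu)^2\bigr)-b_L\textstyle\int u .
\end{aligned}
\end{equation}
The auxiliary function $\cV^1_L$ is smooth for all $u$. The nonlinear part of the drift is
\begin{equation}\label{eq:b}
 \fb_L(u):=\nabla\cV^0_L(u)=\tfrac\lambda2\diag\bigl(K_L(u)^{-1}+\lambda G_LuG_L\bigr)-b_L .
\end{equation}

\subsection{Admissible potentials}
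Let $Y_L$ be the operator on $E_L$ with Fourier matrix $\wh u(n-n')/(\omega_n+\omega_{n'})$, so that
\begin{equation}\label{eq:Y}
 P_LuP_L=\omega Y_L+Y_L\omega .
\end{equation}
We also use
\begin{align*}
 Z_L&=G_Lu\,\omega^{-1}P_L,&
 \cD_L&=P_L\bigl(\lambda^2u(G_{2L}-G_L)u-m_{2L}+m_L\bigr)P_L,\\
 \fc_L&=\diag(G_LuG_LuG_L)-d_L,&
 \delta\cV_L&=\cV^1_{2L}-\cV^1_L .
\end{align*}
The operator $\cD_L$ is a static counterpart of a dyadic mixed block. With $\ell=\log L$ and $\theta=1/100$, put
\begin{align*}
 \cN_L^0(u)&=\max\Bigl\{\ell^{-3}\|Y_{2L}\|,\ \ell^{-3}\|Z_L\|_{2\to\infty},\
 \ell^{-3}\|Z_{2L}\|_{2\to\infty},\ (L\ell)^{-1}\|P_{4L}u\|_{L^2},\\
 &\hspace{5em}L^{1/3}\|\omega^{-1}\cD_L\omega^{-1}\|,\ L^{1/3}\|\fc_{2L}-\fc_L\|_{H^{-1}}\Bigr\},\\
 \cN_L(u)&=\max\bigl\{\cN_L^0(u),\ L^\theta|\delta\cV_L(u)-\E_{\mu_\infty}\delta\cV_L|\bigr\}.
\end{align*}
The quantity $\cN_L$ is a continuous function of $P_{4L}u$. On the ball $\|P_{4L}u\|_{L^2}\le L\ell$ its Lipschitz constant is $O(L^C)$.

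\begin{definition}[Admissible sets]\label{def:good}
For $J<\Lambda\le\infty$, let $\cG_{J,\Lambda}$ be the set of $u$ such that
\[
 K_J(u)\ge\frac2{\log J}\ \text{ on }E_J,\qquad
 \cN_L(u)\le1-\frac1J\quad\text{for }J\le L<\Lambda .
\]
Here $u\in E_{2\Lambda}$ if $\Lambda<\infty$, and $u$ is a real distribution otherwise. We write $\cG_J=\cG_{J,\infty}$.
\end{definition}

We only use $J$ larger than a constant depending on $c$ and $\lambda$. By Proposition~\ref{prop:static} below, the sets $\cG_J$ increase. On each of them $K_L(u)^{-1}$ converges in operator norm and $\fb_L(u)$ converges in $H^{-1}$. We call the limits $K(u)^{-1}$ and $\fb(u)$. The precise form of \eqref{eq:intro-limit} is
\begin{equation}\label{eq:limit}
 \mathrm dU=-\sM_\nu\bigl(A_\infty U+\fb(U)\bigr)\dd s+\sqrt{2\sM_\nu}\dd W,
\end{equation}
where $W$ is a cylindrical Wiener process on $L^2(\T^4)$. Fix $\sigma>1$.

\begin{definition}[Maximal solution]\label{def:solution}
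A maximal solution consists of a stopping time $T^*>0$ and an adapted continuous process $U:[0,T^*)\to H^{-\sigma}$ with the following properties, almost surely. Each compact subinterval of $[0,T^*)$ is mapped into some $\cG_J$. Each Fourier coefficient satisfies the integrated form of \eqref{eq:limit}. If $T^*<\infty$, no $\cG_J$ contains the whole trajectory.
\end{definition}

\subsection{Main theorem}

\begin{assumption}[Damping and initial data]\label{ass:data}
The damping satisfies $\nu_\Lambda\to\nu\in[0,\infty)$ and $\nu_\Lambda\ge(\log\Lambda)^{-1/4}$ for large $\Lambda$. The initial data are independent of the noise and satisfy the following conditions.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item The law of $u_\Lambda(0)$ has a density with respect to $\mu_\Lambda$ which is bounded uniformly in $\Lambda$. These laws converge weakly on $H^{-\sigma}$.
\item There is $\delta>0$, independent of $\Lambda$, such that $K_\Lambda(u_\Lambda(0))\ge\delta$ almost surely.
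\item Given $u_\Lambda(0)$, the variables $p,\phi,\psi$ at time zero are independent centered Gaussians with covariances $P_{2\Lambda}$, $K_\Lambda(u_\Lambda(0))^{-1}$ and $P_\Lambda$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Parabolic limit at fixed coupling]\label{thm:main}
Let $\lambda\ne0$ and $0<c\ne1$. Let $(u_\Lambda,\phi_\Lambda)$ solve \eqref{eq:system} with the counterterms \eqref{eq:counterterms}, under Assumption~\ref{ass:data}. Set $U_\Lambda(s)=u_\Lambda(a_\Lambda s)$, and fix a real $f\in L^2$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item \textup{Limit equation.} Equation \eqref{eq:limit} has a maximal solution $(U,T^*)$ whose initial law is the limit in Assumption~\ref{ass:data}\textup{(a)}. It is unique pathwise and in law.
\item \textup{Convergence.} The processes $U_\Lambda$ converge in law to $U$ on $[0,T^*)$, in the following sense. Every sequence $\Lambda\to\infty$ has a subsequence along which the cutoff solutions can be coupled with $(U,T^*)$ so that, almost surely, for every $T<T^*$, the process $U_\Lambda$ is defined on $[0,T]$ for large $\Lambda$ and
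\[
 \sup_{s\le T}\|U_\Lambda(s)-U(s)\|_{H^{-\sigma}}\longrightarrow0 .
\]
\item \textup{Averaging of the second field.} In the same coupling, uniformly for $s\le T$,
\[
 \int_0^s\la\phi_\Lambda(a_\Lambda s'),f\ra^2\dd s'\longrightarrow\int_0^s\la f,K(U(s'))^{-1}f\ra\dd s' .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Initial data]
Condition (c) prescribes the Gibbs law conditioned on $u$. By Proposition~\ref{prop:static}, the density bound and (b) hold for $\mu_\Lambda$ conditioned on $K_\Lambda\ge\delta$. They also hold for the Gibbs weight $e^{-H}$ restricted to $\cG_{J,\Lambda}$ and normalized, when $J$ is large. The density bound implies tightness, so the convergence in (a) always holds along a subsequence.
\end{remark}

\begin{remark}[Scope]
The limit is nonlinear: the second derivative of $t\mapsto\int\fb_L(u+t)$ at zero is $\lambda^3\tr K_L(u)^{-3}$, which stays away from zero. The cubic energy is not bounded below, and we do not claim that $T^*=\infty$. We also do not identify $T^*$ with the first time at which the Schr\"odinger operator loses positivity. The cases $c=1$ and $\nu_\Lambda\equiv0$ are not covered.
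\end{remark}

\section{Proof of the theorem}\label{sec:proof}

At scale $L$ we write $X\lessapprox X'$ if $X\lesssim(\log L)^CX'$ with an absolute exponent $C$. We often use $\|P_L\omega^{-1}\|_{(4)}\lessapprox1$ and H\"older's inequality for Schatten norms.

We use three standard Gaussian facts, for $2\le r<\infty$. The $L^r$ and $L^2$ norms of a Hilbert-valued Gaussian polynomial of bounded degree are comparable. A centered Gaussian symmetric $d\times d$ matrix satisfies the non-commutative Khintchine bound
\begin{equation}\label{eq:nck}
 \bigl\|\|Y\|\bigr\|_{L^r}\lesssim(r+\log d)^{1/2}\|\E Y^2\|^{1/2};
\end{equation}
see \cite{LPP}. Finally, under a Gaussian law with covariance $\mathsf C$, the Poincar\'e inequality $\|F-\E F\|_{L^r}\lesssim_r\|\,\|\mathsf C^{1/2}\nabla F\|\,\|_{L^r}$ holds \cite{Pisier}.

\subsection{Resolvents and determinants}

\paragraph{One dyadic step.}
For $w\in\mathbb C$ put $R_L=(K_L+w)^{-1}$ and
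\[
 \cR_L=R_L-G_L+\lambda G_LuG_L+(m_L+w)G_L^2-\lambda^2G_LuG_LuG_L .
\]
For $w=\ii y$, differentiation of \eqref{eq:V} gives
\begin{equation}\label{eq:V-derivatives}
 \nabla\cV_L^y=\tfrac\lambda2\operatorname{Re}\diag\cR_L+\tfrac{\lambda^3}2\fc_L,\qquad
 \partial_y\cV_L^y=-\tfrac12\operatorname{Im}\tr\cR_L+\tfrac y2\kappa_L .
\end{equation}

\begin{lemma}[Dyadic resolvent estimate]\label{lem:step}
Let $L$ be large, $\cN_L^0(u)\le1$ and $L'\in\{L,2L\}$. Then $K_{L'}+\ell^7\ge\omega^2/2$ on $E_{L'}$. Suppose also that $|w|\le\ell^7$ and that $R_L$ exists with $\|R_L\|\le\ell$. Then $K_{2L}+w$ is invertible, and it is positive if $K_L+w$ is. Moreover
\begin{gather}
 \|R_{2L}-R_L\|\lessapprox L^{-1/3},\label{eq:step-op}\\
 \|\omega R_{L'}\omega\|+\|R_{L'}\|_{2\to\infty}+\|\diag\cR_{L'}\|_{L^\infty}+\|\fc_{L'}\|_{L^\infty}\lessapprox1,\label{eq:step-bounds}\\
 \|(R_{2L}-G_{2L})-(R_L-G_L)\|_{(2)}+\|\diag(\cR_{2L}-\cR_L)\|_{L^2}\le L^{-3\theta}.\label{eq:step-HS}
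\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, $|\la g,ug\ra|\le2\ell^3\|\omega g\|_{L^2}\|g\|_{L^2}$ on $E_{2L}$. This proves the first assertion. Put $\widetilde R=(K_{L'}+\ell^7)^{-1}$, so that $\|\omega\widetilde R\omega\|\le2$. The identity
\[
 R_{L'}=\widetilde R+(\ell^7-w)\widetilde R^2+(\ell^7-w)^2\widetilde RR_{L'}\widetilde R
\]
shows that $\|R_{L'}\|\le2\ell$ implies $\|\omega R_{L'}\omega\|\lessapprox1$. This applies at once to $L'=L$.

Write $K_{2L}+w$ in blocks for $P_L$ and $P'=P_{2L}-P_L$. The off-diagonal blocks have norm $\lessapprox L$. The $P'$ block differs from $P'\omega^2$ by $\lessapprox L$. It is therefore invertible, positive for real $w$, and its inverse differs from $P'G$ by $\lessapprox L^{-3}$. The Schur complement on $E_L$ is thus $K_L+w-\cD_L$, up to an error of norm $\lessapprox L^{-1}$. Since $\|\omega^{-1}\cD_L\omega^{-1}\|\le L^{-1/3}$, a Neumann series inverts it and preserves positivity. Its inverse differs from $R_L$ by $\lessapprox L^{-1/3}$. The other blocks of $R_{2L}$ have norm $\lessapprox L^{-1}$. This proves \eqref{eq:step-op}, and hence also $\|\omega R_{2L}\omega\|\lessapprox1$.

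On $E_{L'}$ set $X_0=\lambda\omega^{-1}u\,\omega^{-1}$, $X_1=(m_{L'}+w)G$ and $X=X_0+X_1$. Then $(1+X)^{-1}=\omega R_{L'}\omega$ and $\|X_0\|_{(4)}+\|X_1\|_{(2)}\lessapprox1$. The bound on $Z_{L'}$ gives $\|\omega^{-1}X_j\|_{2\to\infty}\lessapprox1$ for $j=0,1$. We have
\begin{align*}
 R_{L'}-G_{L'}&=-\omega^{-1}X(1+X)^{-1}\omega^{-1},\\
 \cR_{L'}&=\omega^{-1}\bigl(X_1X+X_0X_1-X^2(1+X)^{-1}X\bigr)\omega^{-1}.
\end{align*}
Together with $G_{L'}uG_{L'}uG_{L'}=Z_{L'}Z_{L'}^\top$ and $d_{L'}\lessapprox1$, these formulas prove \eqref{eq:step-bounds}. They also give
\begin{equation}\label{eq:schatten}
 \|R_{L'}-G_{L'}\|_{(4/3)}+\|\cR_{L'}\|_{(4/5)}\lessapprox1 .
\end{equation}

Each term of $\cR_{2L}-R_{2L}$ has the form $\omega^{-1}X'\omega^{-1}$ with $\|X'\|\lessapprox1$. Compression to $E_L$ therefore changes this operator by $\lessapprox L^{-1}$. The compressed operator is $\cR_L-R_L-G_L\cD_LG_L$. Hence $\|\cR_{2L}-\cR_L\|\lessapprox L^{-1/3}$. Interpolation with \eqref{eq:schatten} bounds the first term of \eqref{eq:step-HS} by $\lessapprox L^{-1/9}$, and gives $\|\cR_{2L}-\cR_L\|_{(1)}\lessapprox L^{-1/15}$. Interpolation between $L^1$ and $L^\infty$ then bounds the second term by $\lessapprox L^{-1/30}$.
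\end{proof}

\paragraph{Gaussian bounds.}

\begin{lemma}[Probability of an irregular scale]\label{lem:prob}
For every $r$, uniformly in $L<\Lambda\le\infty$,
\[
 \mu_\Lambda(\cN_L>1/4)\lesssim_rL^{-r}.
\]
\end{lemma}

\begin{proof}
We first bound $\cN_L^0$ for any centered stationary Gaussian field whose covariance satisfies
\begin{equation}\label{eq:cov}
 |\mathsf C(k)-c^{-2}G(k)|\lesssim G(k)^2\log(2+|k|),\qquad|k|\le4L .
\end{equation}
By \eqref{eq:A}, this includes $\mu_\Lambda$.

The matrix $\E Y_{2L}^2$ is diagonal, with entries $\lesssim\sum_{|k|\le4L}\omega_k^{-4}\lesssim\ell$. Apply \eqref{eq:nck} with moment exponent $\ell^2$. The row of $Z_L$ at $x$ is a Gaussian vector with second moment $\lesssim\ell^2$, and is a trigonometric polynomial of degree $L$ in $x$. Bernstein's inequality shows that $\|Z_L\|_{2\to\infty}$ has $L^{\ell^2}$ norm $\lesssim\ell^2$. The same holds for $Z_{2L}$. The norm $\|P_{4L}u\|_{L^2}$ has mean $O(L)$ and Gaussian concentration at scale one. These bounds handle the first four entries of $\cN^0_L$.

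If $\|Y_{2L}\|\le\ell^3$, then $\|\cD_L\|\lessapprox1$. The blocks of $\omega^{-1}\cD_L\omega^{-1}$ with an input or output frequency above $L^{1/2}$ then have norm $\lessapprox L^{-1/2}$. On the remaining block, $\E\cD_L$ is diagonal with entries
\[
 \lambda^2\sum_{L<|j|\le2L}G(j)\bigl(\mathsf C(n-j)-c^{-2}G(j)\bigr)=O(L^{-1/2}).
\]
Each entry of $\cD_L$ has variance $\lessapprox L^{-4}$. After inserting the weights, the centered block has expected squared Hilbert--Schmidt norm $\lessapprox L^{-4}(\sum_{|n|\le L^{1/2}}G(n))^2\lessapprox L^{-2}$.

Next,
\[
 \fc_L=\sum_{k,k'}t_L(k,k')\wh u(k)\wh u(k')e_{k+k'}-c^{-2}\sum_kt_L(k,-k)G(k),
\]
where $t_L(k,k')=\sum_nG_L(n+k)G_L(n)G_L(n-k')$. By Cauchy--Schwarz, $|t_{2L}-t_L|\lessapprox L^{-2}$, and this difference is supported in $|k|,|k'|\le4L$. By \eqref{eq:cov}, the mean of $\fc_{2L}-\fc_L$ is a constant of size $\lessapprox L^{-2}$. Each Fourier coefficient has variance $\lessapprox L^{-4}$. Thus $\E\|\fc_{2L}-\fc_L\|_{H^{-1}}^2\lessapprox L^{-2}$. Equivalence of moments completes the proof for $\cN_L^0$.

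By Lemma~\ref{lem:step} with $w=\ii$ and \eqref{eq:V-derivatives}, we have $\|\nabla\delta\cV_L\|_{H^{-1}}\lesssim L^{-3\theta}$ where $\cN^0_L\le1$. Everywhere this norm is $\lesssim L^C(1+\|P_{4L}u\|_{L^2})$. Its $L^r$ norms are therefore $O_r(L^{-3\theta})$. By the Poincar\'e inequality, so are those of $\delta\cV_L-\E\delta\cV_L$.

To compare the means, realize $\mu_\Lambda$ and $\mu_\infty$ from one spatial white noise. By \eqref{eq:A}, the difference of the two fields on $|k|\le4L$ has $H^1$ norm $\lessapprox1$ in mean square. All their convex combinations satisfy \eqref{eq:cov}. Integrating the gradient along this segment gives $|\E_{\mu_\Lambda}\delta\cV_L-\E_{\mu_\infty}\delta\cV_L|\lessapprox L^{-3\theta}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proposition}[Static estimates]\label{prop:static}
Let $J$ be large. For $u\in\cG_{J,\Lambda}$ and finite $J\le L\le L'\le\Lambda$, we have $K_L>2/\log(2J)$ and
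\begin{gather}
 \|Y_L\|+\|\omega K_L^{-1}\omega\|+\|K_L^{-1}\|_{2\to\infty}+\|\fb_L\|_{L^\infty}\lesssim(\log L)^C,\label{eq:static-bounds}\\
 \|(K_{L'}^{-1}-G_{L'})-(K_L^{-1}-G_L)\|_{(2)}+\|\fb_{L'}-\fb_L\|_{H^{-1}}\lesssim L^{-\theta}.\label{eq:static-rate}
\end{gather}
In particular $\cG_J\subset\cG_{2J}$. For $2J<\Lambda<\infty$, the set $\cG_{J,\Lambda}$ is compact and lies in the interior of $\cG_{2J,\Lambda}$, and the oscillation of $\cV^0_\Lambda$ on it is $O_J(1)$. Finally, for every $\delta>0$,
\begin{equation}\label{eq:static-prob}
 \lim_{J\to\infty}\sup_{J<\Lambda<\infty}\mu_\Lambda\bigl(K_\Lambda\ge\delta,\ u\notin\cG_{J,\Lambda}\bigr)=0,\qquad
 \liminf_{\Lambda\to\infty}\mu_\Lambda(K_\Lambda\ge\delta)>0 .
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} inductively with $w=0$. It gives $K_L>0$ and
\[
 \|K_L^{-1}\|\le\tfrac12\log J+CJ^{-1/4}<\tfrac12\log(2J).
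\]
With \eqref{eq:V-derivatives} it also gives \eqref{eq:static-bounds} and \eqref{eq:static-rate}. The inclusions follow, and compactness follows from the bound on $P_{4L}u$ at $L=\Lambda/2$.

The lemma also applies with $w=\ii y$, $0\le y\le1$. Integrating the second formula of \eqref{eq:V-derivatives} shows that $\cV^0_{2L}-\cV^0_L$ differs from $\delta\cV_L$ by a constant plus $O(L^{-3\theta})$. Its oscillation is therefore $O(L^{-\theta})$, which is summable.

By Lemma~\ref{lem:prob}, the event that $\cN_L\le1/4$ for all $J\le L<\Lambda$ has probability $1-O(J^{-1})$. On this event run the induction with $w=(\log J)^7$, starting from $K_J+w\ge1/2$. We obtain $K_\Lambda+w>0$ and
\[
 \|(K_\Lambda+w)^{-1}-(K_J+w)^{-1}\|\lesssim J^{-1/4}.
\]
If $K_\Lambda\ge\delta$, it follows that $K_J\ge\delta-C(\delta+w)^2J^{-1/4}\ge2/\log J$ for large $J$. This proves the first part of \eqref{eq:static-prob}. For a fixed large $J$ we also have $\mu_\Lambda(K_\Lambda>-w)\ge1/2$. The zero mode of $u$ is an independent standard Gaussian. Shifting it by $(w+\delta)/\lambda$ proves the second part.
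\end{proof}

Taking $L=J$ in \eqref{eq:static-rate} shows that $\|K_{L'}^{-1}-G_{L'}\|_{(2)}$ and $\|\fb_{L'}\|_{H^{-1}}$ are $O_J(1)$, with no logarithmic loss.

\paragraph{Uniqueness for the limit equation.}

\begin{lemma}[Uniqueness]\label{lem:unique}
For a given initial value and a given path of $W$, at most one pair $(U,T^*)$ has the pathwise properties in Definition~\ref{def:solution}.
\end{lemma}

\begin{proof}
Let $u_1,u_2\in\cG_J$ and $h=u_1-u_2\in H^1$. We claim that, for every $\varepsilon>0$,
\begin{equation}\label{eq:monotone}
 |\la h,\fb(u_1)-\fb(u_2)\ra|\le\varepsilon\|h\|_{H^1}^2+C_{J,\varepsilon}\|h\|_{H^{-1}}^2 .
\end{equation}
By \eqref{eq:b} and the resolvent identity,
\[
 I_L:=\la h,\fb_L(u_1)-\fb_L(u_2)\ra
 =-\tfrac{\lambda^2}2\tr\bigl(hK_L(u_1)^{-1}hK_L(u_2)^{-1}-hG_LhG_L\bigr).
\]
For symmetric kernels, Cauchy--Schwarz and Schur's test give
\[
 |\tr(hXhX')|\le\|X'\|_{2\to\infty}\min\bigl\{\|X\|_{(2)}\|h\|_{L^4}^2,\ \|X\|_{2\to\infty}\|h\|_{L^2}^2\bigr\}.
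\]
Let $L\ge2J$. Use the first bound, \eqref{eq:static-bounds}, \eqref{eq:static-rate} and $H^1\subset L^4$. Up to an error $\lessapprox L^{-\theta}\|h\|_{H^1}^2$, the increment $I_{2L}-I_L$ equals
\[
 -\tfrac{\lambda^2}2\sum_{i=1,2}\tr\bigl(h\,(K_{L/2}(u_i)^{-1}-G_{L/2})\,h\,(G_{2L}-G_L)\bigr).
\]
Only frequencies of $h$ above $L/2$ enter this trace. By the second bound it is $\lessapprox L^{-2}\|h\|_{H^1}^2$. Summing over large $L$, and using $|I_L|\le C_{J,L}\|P_{2L}h\|_{L^2}^2$ at one fixed scale, proves \eqref{eq:monotone}.

Now let $h$ be the difference of two solutions on a compact interval where both lie in $\cG_J$. Then $\partial_sh=-\sM_\nu(A_\infty h+g)$ and $h(0)=0$, where $g=\fb(U_1)-\fb(U_2)$ is bounded in $H^{-1}$. If $\nu=0$, the zero mode of $h$ vanishes and is omitted. The energy identity for each mode shows that $h\in L^2_sH^1$. Summing these identities gives
\[
 \tfrac12\|\sM_\nu^{-1/2}h(s)\|_{L^2}^2+\int_0^s\la h,A_\infty h\ra=-\int_0^s\la h,g\ra .
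\]
By \eqref{eq:monotone} and Gronwall's inequality, $h=0$. Maximality then forces the two lifetimes to agree.
\end{proof}

\subsection{Correctors}\label{subsec:correctors}

Fix $J$ and let $\Lambda$ be large. In this subsection we omit the subscript $\Lambda$ from $K,Y,A,V,\fb,\kappa,a,m,\nu$. Constants may depend on $J$, and $\lessapprox$ hides an absolute power of $\kappa$. Note that $\kappa^{-1/4}\lesssim\nu\lesssim1$. Let $N\sim\kappa^{C_*}$ be dyadic. The absolute constant $C_*$ is so large that each of the finitely many bounds $\lessapprox N^{-1/6}$ below is $O(\kappa^{-1})$. Put $G_>=G_\Lambda-G_N$.

\paragraph{The generator in Gaussian variables.}
On $\{K>0\}$ set $S=K^{1/2}$ and $\zeta=S\phi$. Let $\Gamma$ be the product of $\mu_\Lambda$ with the standard Gaussian measure in $(p,\zeta,\psi)$. In these variables the Gibbs weight is a constant multiple of $e^{-\cV^0_\Lambda}\Gamma$.

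An \emph{observable} is a polynomial of bounded degree in $(p,\zeta,\psi)$ whose coefficients are smooth in $u$ on $\{K>0\}$. A bound on $\|F\|_*$ means a bound on $\|\one_{\cG_{2J,\Lambda}}F\|_{L^r(\Gamma)}$ for every finite $r$, with a constant depending on $r$. By equivalence of moments, such a bound follows from an $L^2$ bound at fixed $u$, uniform on $\cG_{2J,\Lambda}$. If $F$ is a polynomial of bounded degree in all four variables, it also follows from an $L^2(\Gamma)$ bound. All operator estimates below are for $u\in\cG_{2J,\Lambda}$.

We call an observable \emph{centered} if its Gaussian mean in $(p,\psi)$ vanishes identically. We write $F\equiv F'$ if
\begin{equation}\label{eq:negligible}
 F-F'=g_0+g_1,\qquad g_0\text{ centered},\qquad
 \|g_0\|_*\lesssim\kappa^{1/4}(\log\kappa)^C,\qquad\|g_1\|_*\lesssim\kappa^{-1}.
\end{equation}

For $h\in E_{2\Lambda}$ let $\sT_h=(\partial_hS)S^{-1}$. Differentiating $S^2=K$ gives
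\begin{equation}\label{eq:T}
 \sT_h=\lambda\int_0^\infty e^{-tS}h\,\sW_t\dd t,\qquad \sW_t=S^{-1}e^{-tS},\qquad
 \sT_h+\sT_h^\top=\lambda S^{-1}hS^{-1}.
\end{equation}
Let $(h_k)$ be a real orthonormal basis of $E_{2\Lambda}$, and write $\sT_k=\sT_{h_k}$ and $D=S-\omega$. Since $\partial_t\zeta=S\psi+\sT_p\zeta$, the generator of \eqref{eq:system} is $\cL=\cA+\nu\cS+\cL_1$, where
\begin{align*}
 \cA&=p\cdot\nabla_u-Au\cdot\nabla_p+\omega\psi\cdot\nabla_\zeta-\omega\zeta\cdot\nabla_\psi,\\
 \cS&=\Delta_p-p\cdot\nabla_p+\Delta_\psi-\psi\cdot\nabla_\psi,\\
 \cL_1&=-\fb\cdot\nabla_p+D\psi\cdot\nabla_\zeta-D\zeta\cdot\nabla_\psi+\cT,\\
 \cT&=\sum_k\Bigl(p_k\,\sT_k\zeta\cdot\nabla_\zeta-\bigl(\la\zeta,\sT_k\zeta\ra-\tr\sT_k\bigr)\partial_{p_k}\Bigr).
\end{align*}
The operator $\cL_1$ contains no derivative in $u$.

We shall use the following consequence of Bessel's inequality:
\begin{equation}\label{eq:bessel}
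 \sum_k\|Xh_kX'\|_{(2)}^2\le\int\|X\delta_x\|_{L^2}^2\|X'^\top\delta_x\|_{L^2}^2\dd x
 \le\|X\|_{(2)}^2\|X'\|_{2\to\infty}^2 .
\end{equation}
If $X$ is a weighted shift in the Fourier basis, then $\|X\delta_x\|_{L^2}=\|X\|_{(2)}$ for every $x$. In that case the integral equals $\|X\|_{(2)}^2\|X'\|_{(2)}^2$.

\begin{lemma}[Logarithmic bound for the interaction]\label{lem:interaction}
We have
\begin{equation}\label{eq:sqrt}
 \|\omega S^{-1}\|+\|S\omega^{-1}\|+\|D\|+\|\omega(D-\lambda Y)\|+\int_0^\infty\|\sW_t\|_{2\to\infty}\dd t\lessapprox1 .
\end{equation}
For every observable $F$, $\|\cL_1F\|_*\lessapprox\|F\|_*$.
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:static-bounds} and \eqref{eq:Y}. The spectrum of $S$ lies in $[C_J^{-1},\kappa^C\Lambda]$. Hence $\int_0^\infty\|Se^{-tS}\|\dd t\lesssim\kappa$, and the same holds for $\omega$. The last bound follows from $\sW_t=K^{-1}Se^{-tS}$.

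The identities $SD+D\omega=K-\omega^2$ and $\omega D+D\omega=K-\omega^2-D^2$ give
\[
 D=\int_0^\infty e^{-tS}(\lambda\omega Y+\lambda Y\omega+m)e^{-t\omega}\dd t,\qquad
 D-\lambda Y=\int_0^\infty e^{-t\omega}(m-D^2)e^{-t\omega}\dd t .
\]
Since $\|e^{-tS}\omega\|\lessapprox\|Se^{-tS}\|$, these prove the other two bounds.

Now fix $u$. On polynomials of bounded degree, the first three terms of $\cL_1$ together have $L^2$ operator norm $\lesssim\|\fb\|_{L^2}+\|D\|$. Indeed, the two terms containing $D$ generate a rotation. For $\cT$, write $\partial_j=\partial_{\zeta_j}$ in a real orthonormal basis, and let stars denote Gaussian adjoints. Then $\zeta_j=\partial_j+\partial_j^*$, and
\[
 \cT=\cT_+-\cT_+^*,\qquad
 \cT_+=\sum_{k,i,j}\sT_k(i,j)\,\partial_{p_k}^*(\partial_j+\partial_j^*)\partial_i .
\]
On polynomials of bounded degree, a normally ordered operator is bounded by a constant times the norm of its kernel, viewed as a map from the annihilated indices to the created ones. We therefore need the two flattenings $(i,j)\to k$ and $i\to(k,j)$. The first is controlled by \eqref{eq:T} and $\|h\sW_t\|_{(2)}\le\|h\|_{L^2}\|\sW_t\|_{2\to\infty}$. For the second, apply \eqref{eq:bessel} with $X=\la g,e^{-tS}\,\cdot\,\ra$ and $X'=\sW_t$. This gives $(\sum_k\|\sT_k^\top g\|_{L^2}^2)^{1/2}\lessapprox\|g\|_{L^2}$.
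\end{proof}

\paragraph{Exchanging positions for momenta.}

\begin{lemma}[Virial corrector]\label{lem:virial}
Let $\sh$ be a deterministic operator on the complexification of $E_\Lambda$, with $\|\sh\|\le1$. There is an observable $F^\sh$ such that $\|F^\sh\|_*\lesssim1$ and
\begin{equation}\label{eq:virial}
 \cL F^\sh\equiv-\bigl(\la\phi,\sh\phi\ra-\tr(K^{-1}\sh)\bigr)+\wick{\la\psi,G_>\sh\psi\ra} .
\end{equation}
\end{lemma}

\begin{proof}
Let $v=K^{-1}\sh\phi=K^{-1}\sh S^{-1}\zeta$. Write $\E_u$ for expectation at fixed $u$. Since $\|G\|_{(3)}<\infty$, Proposition~\ref{prop:static} gives $\|K^{-1}\|_{(3)}=\|S^{-1}\|_{(6)}^2\lesssim1$. Also $\|\omega K^{-1}\|_{(4)}+\|S^{-1}\|_{(4)}\lessapprox1$. Consequently
\begin{equation}\label{eq:v}
 \E_u\|v\|_{L^2}^2\lesssim1,\qquad\E_u\|v\|_{H^1}^2+\sup_x\E_u|v(x)|^2\lessapprox1 .
\end{equation}
In the original variables we compute $\cL v=K^{-1}\sh\psi-\lambda K^{-1}(pv)$ and
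\[
 \cL\la\psi,v\ra=-\la\phi,\sh\phi\ra+\la\psi,K^{-1}\sh\psi\ra-\nu\la\psi,v\ra-\lambda\la K^{-1}\psi,pv\ra .
\]
By \eqref{eq:static-rate}, $K^{-1}=G_>+K_N^{-1}+X$ with $\|X\|_{(2)}\lesssim N^{-\theta}$, while $\|K_N^{-1}\|_{2\to\infty}\lesssim(\log\kappa)^C$. Hence $\wick{\la\psi,(K_N^{-1}+X)\sh\psi\ra}$ and $\la K_N^{-1}\psi,pv\ra$ have norm $\lesssim(\log\kappa)^C$. For the latter we use the first bound in \eqref{eq:v}. The last bound in \eqref{eq:v} gives $\|\la X\psi,pv\ra\|_*\lessapprox N^{-\theta}$, which is $O(1)$ after increasing $C_*$. These three terms are centered, as is $\la\psi,v\ra$.

It remains to remove $\la G_>\psi,pv\ra$. Put $N_1=N^{1/6}$. By \eqref{eq:v}, the frequencies of $v$ above $N_1$ contribute $\lessapprox N_1^{-1}$. For $|k|\le N_1$ we use $c\ne1$ and set
\[
 \Theta_k=\frac1{1-c^2}\bigl(\la G_>\omega^{-1}\zeta,pe_k\ra-c^2\la G_>\psi,ue_k\ra\bigr).
\]
Then $\|\Theta_k\|_*\lesssim N^{-1}$ and
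\[
 \cA\Theta_k=\la G_>\psi,pe_k\ra+\frac1{1-c^2}\sum_n\frac{G_>(n)}{\omega_n}
 \bigl(c^2\omega_n^2-A(n+k)\bigr)\wh\zeta(n)\wh u(-n-k).
\]
By \eqref{eq:A}, the difference in parentheses is $O(N_1\omega_n)$. The sum therefore has norm $\lesssim N_1/N$. Lemma~\ref{lem:interaction} now gives $\|\cL\Theta_k-\la G_>\psi,pe_k\ra\|_*\lessapprox N_1/N$.

The formula for $\cL v$ and the bound on $\|K^{-1}\|_{2\to\infty}$ give $\|\cL\wh v(k)\|_*\lessapprox1$. Since $v$ does not depend on the momenta, the Leibniz rule holds for $\cL(\wh v(k)\Theta_k)$. Thus
\[
 F^\sh=\la\psi,v\ra+\lambda\sum_{|k|\le N_1}\wh v(k)\Theta_k
\]
has the required properties. The additional errors are $\lessapprox N_1^5/N=N^{-1/6}$.
\end{proof}

\paragraph{Friction and noise.}
Write $\nabla'=(\nabla_p,\nabla_\psi)$. The next proposition is the nonperturbative form of \eqref{eq:intro-friction}.

\begin{proposition}[Fluctuation--dissipation corrector]\label{prop:corrector}
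For $|q|\le\kappa$ there are observables $F_q$, independent of $J$, such that $\overline{F_q}=F_{-q}$, $\|F_q\|_*\lesssim\kappa^{3/4}$, and
\begin{gather}
 \cL F_q\equiv-\la\nabla V,e_q\ra-\frac a{\sM_\nu(q)}\la p,e_q\ra,\label{eq:corrector}\\
 \Bigl\|\nu\,\nabla'F_q\cdot\nabla'F_{q'}-\frac a{\sM_\nu(q)}\one_{q+q'=0}\Bigr\|_*\lesssim\kappa^{1/2}.\label{eq:bracket}
\end{gather}
The constants are uniform in $|q|,|q'|\le\kappa$.
\end{proposition}

\begin{proof}
\emph{Step 1: the free flow.}
Let $z=(\zeta+\ii\psi)/\sqrt2$, so that $\cA z=-\ii\omega z$. For an operator $B$ put $\qf(B)=\la\bar z,Bz\ra-\tr B$. Then
\[
 (\cA+\nu\cS)\qf(B)=\qf(\ii[\omega,B]-\nu B)+\tfrac\nu2\bigl(\la z,Bz\ra+\la\bar z,B\bar z\ra\bigr).
\]
With $B^0=\frac12P_\Lambda(G_>e_q+e_qG_>)P_\Lambda$ we also have
\[
 \wick{\la\psi,G_>e_q\psi\ra}=\qf(B^0)-\tfrac12\bigl(\la z,B^0z\ra+\la\bar z,B^0\bar z\ra\bigr).
\]
Let $B=B_q$ be the weighted shift with Fourier entries
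\[
 B(n+q,n)=\frac{B^0(n+q,n)}{\nu-\ii(\omega_{n+q}-\omega_n)} .
\]
It is supported on frequencies above $N/2$, and
\begin{equation}\label{eq:B}
 \|B\|_{(2)}\lesssim\nu^{-1}\kappa^{1/2},\qquad\|\omega B\omega\|\lessapprox1,\qquad
 \|\omega^{-1}B\|_{(2)}+\|B\omega^{-1}\|_{(2)}\lessapprox N^{-1}.
\end{equation}
By construction,
\begin{equation}\label{eq:free}
 (\cA+\nu\cS)\qf(B)=-\wick{\la\psi,G_>e_q\psi\ra}+O_2,
\end{equation}
where $O_2$ contains only monomials $zz$ and $\bar z\bar z$ with frequencies above $N/2$, and $\|O_2\|_{L^2(\Gamma)}\lessapprox1$.

\emph{Step 2: the interaction.}
Wick ordering in $(\zeta,\psi)$ and \eqref{eq:T} give
\begin{equation}\label{eq:L1q}
 \cL_1\qf(B)=\tfrac\lambda2\tr(pS^{-1}BS^{-1})+\qf(\ii[D,B])
 +\tfrac1{\sqrt2}\,\wick{\bigl(\la z,B^\top\sT_p\zeta\ra+\la\bar z,B\sT_p\zeta\ra\bigr)} .
\end{equation}
Define $\sT^0$ and $\sW^0$ by \eqref{eq:T} with $\omega$ in place of $S$. We claim that replacing $S^{-1}$, $D$, $\sT$ in \eqref{eq:L1q} by $\omega^{-1}$, $\lambda Y$, $\sT^0$ causes an error $\lessapprox N^{-1/2}$.

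For the first term let $X=S^{-1}BS^{-1}-\omega^{-1}B\omega^{-1}$. We have
\begin{equation}\label{eq:inverse}
 S^{-1}-\omega^{-1}=-S^{-1}D\omega^{-1}=-\omega^{-1}DS^{-1}.
\end{equation}
With \eqref{eq:B} this gives $\|X\|_{(1)}\lessapprox N^{-1}$. Since $S^{-1}\omega^{-1}=K^{-1}S\omega^{-1}$ has $2\to\infty$ norm $\lessapprox1$, we also have $\|\diag X\|_{L^\infty}\lessapprox1$. The error is therefore at most $\|\diag X\|_{L^2}\lessapprox N^{-1/2}$.

For the second term, \eqref{eq:sqrt} and \eqref{eq:B} give $\|[D-\lambda Y,B]\|_{(2)}\lessapprox N^{-1}$.

For the third term, write
\[
 B(\sT_k-\sT_k^0)=\lambda\int_0^\infty\Bigl(B(e^{-tS}-e^{-t\omega})h_k\sW_t
 +Be^{-t\omega}h_k(\sW_t-\sW_t^0)\Bigr)\dd t .
\]
We have $\|Be^{-t\omega}\|_{(2)}\lessapprox e^{-tN/2}$. Duhamel's formula then gives $\|B(e^{-tS}-e^{-t\omega})\|_{(2)}\lessapprox N^{-1}$, uniformly in $t$. The function $x\mapsto xe^{-t/x}$ is $1$-Lipschitz on $(0,\infty)$. Expanding in the eigenbases of $S$ and $\omega$, and using \eqref{eq:inverse}, we get
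\[
 \|\sW_t-\sW^0_t\|_{(2)}\le\|S^{-1}-\omega^{-1}\|_{(2)}\lessapprox1 .
\]
Apply \eqref{eq:bessel} to the first integrand, and its version for weighted shifts to the second. It follows that $\sum_k\|B(\sT_k-\sT_k^0)\|_{(2)}^2\lessapprox N^{-2}$. The same argument applies to $B^\top$. This proves the claim, and hence
\begin{equation}\label{eq:L1q-main}
 \cL_1\qf(B)\equiv\tfrac\lambda2\gamma_q\la p,e_q\ra+O_3,\qquad
 \gamma_q=\sum_n\frac{B(n+q,n)}{\omega_n\omega_{n+q}},
\end{equation}
where $O_3$ is a homogeneous third chaos under $\Gamma$.

\emph{Step 3: the oscillating terms.}
Put $z'=(A^{1/2}u+\ii p)/\sqrt2$, so that $\cA z'=-\ii A^{1/2}z'$. Wick monomials in the Fourier coefficients of $z,z'$ and their conjugates are eigenfunctions of $\cA$, with eigenvalues $\ii\Omega$. The term $O_3$ is a sum of boundedly many families of such monomials. After changes of sign, the three frequencies in each family satisfy $n+r+r'=\pm q$. Here $|n|>N/2$ is the frequency of the $z$ factor attached to $B$. One of $r,r'$ belongs to a $z$ factor and the other to a $z'$ factor. The coefficients are
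\[
 \lessapprox\omega_n^{-2}\,\omega_r^{-1}(\omega_n+\omega_r)^{-1}.
\]
For the terms containing $Y$, the frequency $r$ is that of $u$. For those containing $\sT^0$ it is that of $\zeta$, because $\sT^0_h$ has entries $\lambda\wh h(i-j)/((\omega_i+\omega_j)\omega_j)$. In particular $\|O_3\|_{L^2(\Gamma)}\lessapprox1$. By \eqref{eq:A},
\[
 \Omega=\pm|n|+\alpha|r|+\alpha'|r+n|+O(\kappa),\qquad\{|\alpha|,|\alpha'|\}=\{1,c\}.
\]

Let $\Pi$ be the spectral projection of $\cA$ onto $|\Omega|\le N^{1/5}$. Then $\Pi O_2=0$. Since $c\neq1$, Proposition~\ref{prop:count} gives
\[
 \|\Pi O_3\|_{L^2(\Gamma)}^2\lessapprox\sum_{|n|>N/2}\omega_n^{-4}\bigl(N^{1/5}/|n|\bigr)^{1/2}\lesssim N^{-2/5}.
\]
The polynomial $F'=-\cA^{-1}(1-\Pi)(O_2+O_3)$ has degree at most three and norm $\lessapprox N^{-1/5}$. By Lemma~\ref{lem:interaction}, $(\nu\cS+\cL_1)F'$ obeys the same bound. Hence $\cL F'\equiv-O_2-O_3$.

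\emph{Step 4: the constants.}
We have $\omega_{n+q}-\omega_n=q\cdot n/|n|+O(\omega_q^2/|n|)$. Compare sums with integrals on $N<|n|\le\Lambda$. Up to an error $\lessapprox N^{-1}$, both $\gamma_q$ and $\nu\tr(B_qB_{-q})$ equal
\[
 2\pi^2\log\frac\Lambda N\cdot\frac2\pi\int_{-1}^1\frac{\nu\sqrt{1-x^2}}{\nu^2+|q|^2x^2}\dd x
 =2\pi^2\log\frac\Lambda N\cdot\frac2{\sM_\nu(q)} .
\]
Here $\frac2\pi\sqrt{1-x^2}$ is the density of one coordinate on $\mathbb S^3$. The imaginary part of the integrand for $\gamma_q$ is odd and drops out. Thus both quantities equal
\begin{equation}\label{eq:constant}
 2\kappa/\sM_\nu(q)+O(\nu^{-1}\log\kappa).
\end{equation}

With $\sh=P_\Lambda e_qP_\Lambda$, define
\[
 F_q=\la p,e_q\ra-\tfrac\lambda2\bigl(F^\sh+\qf(B_q)+F'\bigr).
\]
Complex conjugation turns this construction into the one for $-q$. The norm bound follows from \eqref{eq:B}. The equation for $p$ reads
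\[
 \cL\la p,e_q\ra=-\la\nabla V,e_q\ra-\tfrac\lambda2\bigl(\la\phi,\sh\phi\ra-\tr(K^{-1}\sh)\bigr)-\nu\la p,e_q\ra .
\]
Combining it with \eqref{eq:virial}, \eqref{eq:free}, \eqref{eq:L1q-main} and Step~3 gives
\[
 \cL F_q\equiv-\la\nabla V,e_q\ra-\tfrac{\lambda^2}4\gamma_q\la p,e_q\ra .
\]
Since $a=\lambda^2\kappa/2$ and $\la p,e_q\ra$ is centered, \eqref{eq:constant} proves \eqref{eq:corrector}.

Finally, $\nabla_\psi\qf(B)=\ii(B^\top\bar z-Bz)/\sqrt2$. Hence $\nabla'\qf(B_q)\cdot\nabla'\qf(B_{q'})$ has mean $\tr(B_qB_{q'})$, which vanishes unless $q+q'=0$. Its standard deviation is $\lessapprox N^{-2}$. The other terms of $F_q$, and therefore their momentum gradients, have norm $O(1)$. By \eqref{eq:B} they contribute $O(\kappa^{1/2})$ to \eqref{eq:bracket}. A second use of \eqref{eq:constant} completes the proof.
\end{proof}

\subsection{Localization and cutoff convergence}

Let $\tau=\tau^J_\Lambda$ be the minimum of $J$ and $\inf\{s:U_\Lambda(s)\notin\cG_{J,\Lambda}\}$. We write $F[t]$ for the value of $F$ along the solution at the original time $t$. On $\{\tau=0\}$, all stopped increments are defined to be zero. The conventions of Section~\ref{subsec:correctors} remain in force until the passage to the limit.

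\paragraph{Comparison with a stationary process.}

\begin{lemma}[Stationary estimates]\label{lem:stationary}
The solution does not explode before time $a\tau$. For measurable $g\ge0$,
\begin{equation}\label{eq:one-time}
 \E\bigl(g[as]\,\one_{s<\tau}\bigr)\lesssim\int\one_{\cG_{J,\Lambda}}g\dd\Gamma .
\end{equation}
For every centered observable $g$,
\begin{equation}\label{eq:KV}
 \E\sup_{s\le\tau}\Bigl|\int_0^{as}g[t]\dd t\Bigr|\lesssim(\kappa/\nu)^{1/2}\|g\|_* .
\end{equation}
If $\|F\|_*\lesssim\kappa^{3/4}$ and $\|\cL F\|_*\lessapprox1$, then
\begin{equation}\label{eq:boundary}
 \E\sup_{s\le\tau}|F[as]-F[0]|\lesssim\kappa^{4/5}.
\end{equation}
\end{lemma}

\begin{proof}
Choose a smooth $\vartheta:E_{2\Lambda}\to[0,1]$ which equals one near $\cG_{J,\Lambda}$ and is supported in $\cG_{2J,\Lambda}$. Consider the kinetic Langevin equation with energy $H-2\log\vartheta$ on $\{\vartheta>0\}$. This energy has compact sublevel sets, and its drift is bounded above. The modified process therefore does not explode. It preserves $\vartheta^2e^{-\cV^0_\Lambda}\Gamma$, and its stationary time reversal has the opposite Hamiltonian part and the same part $\nu\cS$.

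By Proposition~\ref{prop:static}, we can normalize this finite measure so that it is $\lesssim\one_{\cG_{2J,\Lambda}}\Gamma$ and $\gtrsim\one_{\cG_{J,\Lambda}}\Gamma$. By Assumption~\ref{ass:data}, a fixed multiple of it dominates the initial law restricted to $\cG_{J,\Lambda}$. The two dynamics agree up to time $a\tau$. This proves non-explosion and \eqref{eq:one-time}, and reduces \eqref{eq:KV} to the stationary modified process.

Put $g'=(-\nu\cS)^{-1}g$. Add It\^o's formulas for $g'$ along the forward and the reversed process on $[0,aJ]$. The Hamiltonian parts and the boundary terms cancel. Thus $2\int_0^tg$ is the sum of a forward and a backward martingale increment. Each martingale has mean bracket rate
\[
 2\nu\|\nabla'g'\|_{L^2}^2\le2\nu^{-1}\|g\|_{L^2}^2,
\]
since $-\cS$ has spectral gap one. Doob's inequality gives \eqref{eq:KV}. No bound on $\nabla\vartheta$ is used.

For \eqref{eq:boundary}, divide $[0,aJ]$ into intervals of length $\kappa^{-C}$, with $C$ large. We have $\|\nabla'F\|_*\lesssim\|F\|_*$. By It\^o's formula, \eqref{eq:one-time} and the Burkholder--Davis--Gundy inequality, the supremum of $|F|$ over the part of one interval before $a\tau$ has $L^r$ norm $\lesssim_r\kappa^{3/4}$. Taking the maximum over the intervals costs a factor $\kappa^{(C+1)/r}$. Choose $r$ large.
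\end{proof}

\paragraph{The equation in slow time.}
Apply It\^o's formula to $F_q$ and multiply by $\sM_\nu(q)/a$. Since $p=\partial_tu$, equation \eqref{eq:corrector} gives, for $s\le\tau$ and $|q|\le\kappa$,
\begin{equation}\label{eq:slow}
 \la U_\Lambda(s)-U_\Lambda(0),e_q\ra
 =-\sM_\nu(q)\int_0^s\la A_\Lambda U_\Lambda+\fb_\Lambda(U_\Lambda),e_q\ra\dd s'+M_q(s)+\mathcal E_q(s).
\end{equation}
The integrand is $O(\omega_q^4)$ on $\cG_{J,\Lambda}$. By \eqref{eq:negligible} and Lemma~\ref{lem:stationary},
\begin{equation}\label{eq:error}
 \E\sup_{s\le\tau}|\mathcal E_q(s)|
 \lesssim\omega_q\bigl(\kappa^{-1/8}(\log\kappa)^C+\kappa^{-1}+\kappa^{-1/5}\bigr)\lesssim\omega_q\kappa^{-1/10}.
\end{equation}
The processes $M_q(\cdot\wedge\tau)$ are continuous martingales, and $\overline{M_q}=M_{-q}$. By \eqref{eq:bracket} and \eqref{eq:one-time}, on $\{s<\tau\}$,
\begin{equation}\label{eq:slow-bracket}
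 \frac{\mathrm d}{\mathrm ds}[M_q,M_{q'}]=2\sM_\nu(q)\one_{q+q'=0}+O_{L^r}\bigl(\omega_q\omega_{q'}\kappa^{-1/2}\bigr)
\end{equation}
for every finite $r$.

We may assume $\|f\|_{L^2}\le1$. Apply the same argument to Lemma~\ref{lem:virial} with the rank-one operator $\sh=P_\Lambda f\otimes P_\Lambda f$. The last term of \eqref{eq:virial} is then centered and of norm $O(1)$. The martingale part of $F^\sh$, divided by $a$, is $O(\kappa^{-1/2})$. Therefore
\begin{equation}\label{eq:average}
 \E\sup_{s\le\tau}\Bigl|\int_0^s\Bigl(\la\phi_\Lambda(as'),f\ra^2-\la f,K_\Lambda(U_\Lambda(s'))^{-1}f\ra\Bigr)\dd s'\Bigr|\lesssim\kappa^{-1/10}.
\end{equation}

\begin{lemma}[Compactness and control of high scales]\label{lem:tight}
The processes $U_\Lambda(\cdot\wedge\tau)$ are tight in $C([0,\infty);H^{-\sigma})$. Uniformly in large $\Lambda$ and in $J\le L<\Lambda$,
\begin{equation}\label{eq:high-scales}
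 \PP\Bigl(\sup_{s\le\tau}\cN_L(U_\Lambda(s))>1/2\Bigr)\lesssim L^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\operatorname{osc}_L(\eta)$ be the modulus of continuity of $P_{4L}U_\Lambda(\cdot\wedge\tau)$ in $L^2$, for $\eta\le1$. We claim that
\[
 \E\operatorname{osc}_L(\eta)\lesssim L^C\min\{\kappa\eta^{1/2},\ \eta^{1/4}+\kappa^{-1/10}\}.
\]
The first bound follows from $\partial_sU_\Lambda=ap$, Cauchy--Schwarz and \eqref{eq:one-time}. If $4L>\kappa$, it implies the second after increasing $C$. If $4L\le\kappa$, the second follows from \eqref{eq:slow}--\eqref{eq:slow-bracket} and Kolmogorov's criterion. Distinguishing $\kappa\le\eta^{-1/4}$ from $\kappa>\eta^{-1/4}$, we obtain
\begin{equation}\label{eq:modulus}
 \E\operatorname{osc}_L(\eta)\lesssim L^C\eta^{1/40}.
\end{equation}
If $\tau=0$, the stopped path is constant. Otherwise it lies in the set where $\|P_{4L}u\|_{L^2}\le L\log L$ for all $L\ge J$, which is compact in $H^{-\sigma}$. Tightness follows.

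For \eqref{eq:high-scales}, take a time grid of mesh $\eta=L^{-C'}$. If $C'$ is large, \eqref{eq:modulus} and the Lipschitz bound on $\cN_L$ show that $\cN_L$ varies by at most $1/4$ over one mesh, except with probability $O(L^{-1})$. By \eqref{eq:one-time}, the initial density bound and Lemma~\ref{lem:prob}, we have $\cN_L\le1/4$ at time zero and at all grid points before $\tau$, except with probability $O(L^{-1})$.
\end{proof}

\paragraph{Passage to the limit and completion of the proof.}
We now restore the notation $\nu=\lim\nu_\Lambda$. Consider, simultaneously for all $J$ and $q$, the times $\tau^J_\Lambda$, the stopped processes $U_\Lambda$, $M_q$ and $\mathcal E_q$, and the stopped integrals in \eqref{eq:average}. This countable family is tight. By Skorokhod's theorem, we may assume that it converges almost surely along a subsequence. The full cutoff solutions are placed on the same space through their conditional laws. The errors converge to zero by \eqref{eq:error} and \eqref{eq:average}.

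The limiting times $\tau^J$ increase with $J$. The limiting stopped paths are consistent, because the correctors do not depend on $J$. They define $U$ and $M_q$ on each interval $[0,\tau^J]$. Put $T^*=\sup_J\tau^J$.

Use the usual augmentation of the filtration generated by the limiting stopped processes and by $s\wedge\tau^J$. The moment bounds in \eqref{eq:slow-bracket} allow us to pass to the limit in the martingale identities. Thus the $M_q(\cdot\wedge\tau^J)$ are martingales with brackets $2\sM_\nu(q)\one_{q+q'=0}(s\wedge\tau^J)$. By L\'evy's theorem, after enlarging the space there is a cylindrical Wiener process $W$, independent of $U(0)$, such that $M_q=\sqrt{2\sM_\nu(q)}\,\la W,e_q\ra$ before $T^*$.

On $\{\tau^J>0\}$ we have $U(s)\in\cG_J$ for $s\le\tau^J$, since each defining condition is closed and involves finitely many modes. By \eqref{eq:static-rate}, $\fb_\Lambda(U_\Lambda)$ is within $O(L^{-\theta})$ of $\fb_L(U_\Lambda)$ in $H^{-1}$. For fixed $L$ the latter converges to $\fb_L(U)$. Hence \eqref{eq:slow} converges to the integrated form of \eqref{eq:limit}. In the same way $K_\Lambda(U_\Lambda)^{-1}\to K(U)^{-1}$ in operator norm.

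We next show that, almost surely,
\begin{equation}\label{eq:exit}
 \tau^J<J\quad\Longrightarrow\quad U(\tau^J)\notin\cG_{J/2}.
\end{equation}
If $\tau_\Lambda^J<J$, then $U_\Lambda(\tau^J_\Lambda)$ is not an interior point of $\cG_{J,\Lambda}$. Fix $J'>J$. By \eqref{eq:high-scales}, except with probability $O_J(1/J')$, this point lies in the closed set
\[
 \{\min\operatorname{spec}K_J\le2/\log J\}\ \cup\bigcup_{J\le L<J'}\{\cN_L\ge1-1/J\}.
\]
The portmanteau theorem gives the same assertion for $U(\tau^J)$ on $\{\tau^J<J\}$. By Proposition~\ref{prop:static}, this closed set is disjoint from $\cG_{J/2}$. Letting $J'\to\infty$ proves \eqref{eq:exit}.

By Assumption~\ref{ass:data} and \eqref{eq:static-prob}, $U(0)$ lies in some $\cG_J$ almost surely. Hence \eqref{eq:exit} gives $T^*>0$. It also gives $\tau^{2J}>\tau^J$ whenever $\tau^J>0$, so that $\tau^J<T^*$ for all $J$. If $T^*<\infty$, then \eqref{eq:exit} applies to all large $J$, and no admissible set contains the trajectory. Thus $(U,T^*)$ is a maximal solution.

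By Lemma~\ref{lem:unique}, this solution is determined by $(U(0),W)$. Its law therefore does not depend on the subsequence, and (i) is proved. If $T<T^*$, then $T<\tau^J$ for some $J$, and so $T<\tau^J_\Lambda$ for large $\Lambda$. The convergence of the stopped processes gives (ii). Together with the convergence of the resolvents and of the integrals in \eqref{eq:average}, it gives (iii). The proof of Theorem~\ref{thm:main} is complete.\qed

\section{A distinct-speed resonance estimate}\label{sec:count}

We prove the estimate used in Step~3 of Proposition~\ref{prop:corrector}. In \cite[Proposition~4.1]{Zhao}, a difference of speeds gives a lower bound for the phase when one frequency is much smaller than the other two. Here all three frequencies may be comparable, and the phase can vanish. The difference of speeds still makes its level sets thin.

\begin{proposition}[Three-wave resonances]\label{prop:count}
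Let $\alpha,\alpha'\in\R$ with $|\alpha|\ne|\alpha'|$. For $n\in\Z^4$, $1\le R\le|n|$ and $\beta\in\R$, let
\[
 \Sigma=\bigl\{r\in\Z^4:\ \bigl|\alpha|r|+\alpha'|r+n|-\beta\bigr|\le R\bigr\}.
\]
Then
\[
 \sum_{r\in\Sigma}\frac1{\omega_r^2(\omega_n+\omega_r)^2}\lesssim_{\alpha,\alpha'}\Bigl(\frac R{|n|}\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
The function $\Phi(x)=\alpha|x|+\alpha'|x+n|$ is Lipschitz. The unit cubes centered on $\Sigma$ therefore lie in $\{|\Phi-\beta|\le CR\}$. Use polar coordinates centered at $0$ if $|\alpha|>|\alpha'|$, and at $-n$ otherwise. Along every ray $\Phi$ is monotone, with slope at least $\bigl||\alpha|-|\alpha'|\bigr|$ in absolute value. Each ray thus meets this set in an interval of length $O(R)$. Consequently
\[
 \#\{r\in\Sigma:|r|\le\rho\}\lesssim R\rho^3\qquad\text{for }\rho\ge|n|.
\]
Put $\rho_0=R^{1/4}|n|^{3/4}$. The points with $|r|\le\rho_0$ contribute $O(\rho_0^2/|n|^2)$, even without the restriction to $\Sigma$. Those with $\rho_0<|r|\le|n|$ contribute $O(R|n|/\rho_0^2)$. A dyadic shell $|r|\sim\rho\ge|n|$ contributes $O(R/\rho)$. The sum of these bounds is $O((R/|n|)^{1/2})$.
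\end{proof}

\end{document}
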